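# A short proof of weak universal consistency for localized least squares forecasting of stationary and ergodic time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jones, Kohler and Walk (2012) estimate the conditional expectation of a square integrable response, given the infinite past of a stationary and ergodic time series, by a combination of localized least squares estimates. They show that the mean squared error tends to zero, provided the function spaces are bounded, have finite sup-norm covers and are asymptotically dense, and the kernel is continuous, radially nonincreasing and decays fast enough. A short proof of this theorem is given, for the same estimate and under the same assumptions. It rests on a monotonicity property of the exponential weights and on an almost sure limit for kernel averages of one fixed bounded function.

*AMS classification:* Primary 62G05; secondary 62G20, 62M20.

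*Key words and phrases:* ergodic time series, exponential weights, localized least squares, static forecasting, weak consistency.

## 1 Introduction

The subject of this paper is static forecasting. Let $Z_n=(X_n,Y_n)$, $n\in\mathbb Z$, be a stationary and ergodic sequence in $\mathbb R^d\times\mathbb R$ with $\mathbf E\{Y_0^2\}<\infty$. We write $Z_k^l=(Z_k,\dots,Z_l)$, and likewise for other sequences. From $X_0$ and the sample $\mathcal D_{-n}^{-1}=Z_{-n}^{-1}$ one wants to estimate

$$M=\mathbf E\{Y_0\mid X_{-\infty}^0,Y_{-\infty}^{-1}\}.$$

An estimate is weakly universally consistent if it converges to $M$ in $L_2$ for every such sequence.

Forecasting without mixing conditions goes back to Ornstein (1978), Algoet (1992) and Morvai, Yakowitz and Györfi (1996). Weakly convergent schemes were studied by Morvai, Yakowitz and Algoet (1997). A later line of work combines countably many elementary estimates, called experts, by exponential weights. In this way Györfi and Ottucsák (2007) and Biau et al. (2010) obtained almost sure Cesàro consistency under a fourth moment condition.

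Adapting ideas of Kohler and Walk (2013), Jones, Kohler and Walk (2012) used localized least squares experts and averaged the combined estimates over the sample size. They showed weak universal consistency under conditions on the function spaces and the kernel, which are recalled in Theorem 1. Felber et al. (2013) proved analogous results for other experts. For the localized least squares estimate we know of no proof besides the original one, which we cite in the version of March 7, 2011.

Here we give a much shorter proof. We keep the outer plan of Jones, Kohler and Walk: compare the estimate with a single expert, then find a good expert by means of a finite cover. Each of the two parts is simplified.

The first simplification concerns the weights, whose temperature and truncation level both grow with the sample size. The original proof appeals to a modification, which is not written out, of a lemma for constant temperature and a fixed bounded response sequence. We observe that the two changes move the usual potential in the same, favourable, direction. One chain of inequalities then handles the weights exactly as they are defined (Lemma 1).

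The second simplification concerns the experts. The original proof carries the data-dependent minimizer through three limit operations and then treats its competitor in a similar way. This involves regular conditional distributions and their comparison on partitions, an ergodic theorem in a function space, and exceptional sets on which a denominator is small. We take all three limits pathwise, for one fixed function (Lemma 2). The minimizer then enters only through the single line (11), and none of these devices is needed. Our external tools are the ergodic theorem, martingale convergence and the differentiation of measures, all of which also underlie the original proof.

Section 2 recalls the estimate, Section 3 states the results, and Section 4 contains the proof of the theorem.

## 2 Definition of the estimate

The estimate is that of Jones, Kohler and Walk (2012), in more compact notation. Fix $0<t<\frac12$ and bandwidths $h_r>0$ $(r\in\mathbb N)$. For $j,k\in\mathbb N$ let $\mathcal F_{j,k}$ be a nonempty set of measurable functions $(\mathbb R^d)^j\times\mathbb R^{j-1}\to\mathbb R$. The bounds $B_k$ and the kernel $K\ge0$ are specified in Theorem 1. Truncation at level $b$ is denoted by $T_b(y)=\max\{-b,\min\{y,b\}\}$.

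An expert is indexed by $\theta=(j,k,r,s)\in\mathbb N^4$. It predicts $Y_i$ from $U_i$ and localizes by means of the preceding block $V_i$, where

$$U_i=(X_{i-j+1}^i,Y_{i-j+1}^{i-1}),\qquad V_i=Z_{i-j-s}^{i-j}\in\mathbb R^D,\qquad D=(s+1)(d+1).$$

For $n\ge 2j+2s+1$ put $I_n=\{-n+j+s,\dots,-j-s-1\}$. For a bounded measurable function $g$ define the kernel average

$$A_{n,r,s}(g)=\frac{\sum_{i\in I_n}g(U_i,Y_i)\,K\big((V_i-V_0)/h_r\big)}{\sum_{i\in I_n}K\big((V_i-V_0)/h_r\big)},$$

with $0/0=0$. It is linear in $g$, satisfies $|A_{n,r,s}(g)|\le\|g\|_\infty$, and depends only on $Z_{-n}^{-j}$. The localized least squares estimate is

$$\hat f_{n,\theta}\in\arg\min_{f\in\mathcal F_{j,k}}A_{n,r,s}(g_f),\qquad\text{where}\quad g_f(u,y)=|f(u)-T_{B_k}(y)|^2 .$$

As is implicit in the original definition, a minimizer is assumed to exist and to be selected so that $\hat f_{n,\theta}(u)$ is a measurable function of $(Z_{-n}^{-j},u)$. The expert predicts

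$$m_{n,\theta}(X_0,\mathcal D_{-n}^{-1})=\begin{cases}T_{n^t}\big(\hat f_{n,\theta}(U_0)\big)&\text{if } n\ge 2j+2s+1,\\ 0&\text{otherwise.}\end{cases}$$

Let $(q_\theta)$ be a probability distribution on $\mathbb N^4$ with all $q_\theta>0$, and let $c_n=8n^{2t}$. The experts receive the weights

$$w_{n,\theta}=q_\theta\exp\Big(-\frac1{c_n}\sum_{i=1}^{n-1}\big|m_{i,\theta}(X_{-n+i},\mathcal D_{-n}^{-n+i-1})-T_{n^t}(Y_{-n+i})\big|^2\Big).$$

The combined estimate and the final estimate are

$$\bar m_n(X_0,\mathcal D_{-n}^{-1})=\frac{\sum_\theta w_{n,\theta}\,m_{n,\theta}(X_0,\mathcal D_{-n}^{-1})}{\sum_\theta w_{n,\theta}},\qquad \hat m_n=\frac1n\sum_{i=1}^n\bar m_i(X_0,\mathcal D_{-i}^{-1}).$$

## 3 Main Results

The size of the function spaces is measured as follows.

**Definition 1.** *For a set $\mathcal F$ of real functions and $\varepsilon>0$, the covering number $\mathcal N_\infty(\varepsilon,\mathcal F)\in\mathbb N\cup\{\infty\}$ is the least number of open sup-norm balls of radius $\varepsilon$ whose union contains $\mathcal F$.*

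**Theorem 1** (Jones, Kohler and Walk (2012))**.** *Suppose that for all $j,k\in\mathbb N$*

$$\mathcal N_\infty(\varepsilon,\mathcal F_{j,k})<\infty\quad\text{for all }\varepsilon>0,\tag{1}$$

$$\sup_{f\in\mathcal F_{j,k}}\|f\|_\infty\le B_k<\infty,\tag{2}$$

*where*

$$B_k\to\infty\quad(k\to\infty).\tag{3}$$

*Suppose also that for every $j$, every probability measure $\mu$ on $(\mathbb R^d)^j\times\mathbb R^{j-1}$ and every $g\in L_2(\mu)$*

$$\liminf_{k\to\infty}\ \inf_{f\in\mathcal F_{j,k}}\int|g-f|^2\,d\mu=0.\tag{4}$$

*Let $h_r\to0$ $(r\to\infty)$. On $\mathbb R^D$ let $K(v)=H(\|v\|_2^D)$, where $H:\mathbb R_+\to\mathbb R_+$ is continuous and nonincreasing, $H(0)>0$, and $xH(x)\to0$ $(x\to\infty)$. Then for every stationary and ergodic sequence with $\mathbf E\{Y_0^2\}<\infty$ the estimate of Section 2 satisfies*

$$\mathbf E\{|\hat m_n-M|^2\}\to0\quad(n\to\infty).$$

The original statement also asks for covers consisting of piecewise constant functions. We do not use this condition. The applications to piecewise constant functions and to splines in the original paper consist of checking (1)–(4), so they are unaffected.

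A standard decomposition argument, which plays no role in the proof of Theorem 1, removes the ergodicity assumption.

**Corollary 1.** *Under the conditions of Theorem 1 on the estimate, $\mathbf E\{|\hat m_n-M|^2\}\to0$ for every stationary sequence with $\mathbf E\{Y_0^2\}<\infty$.*

**Proof.** The law of the sequence is a mixture of stationary and ergodic laws $\mathbf P_\gamma$ (Kallenberg (2002), Chapter 10). Fix a version of $M$ as a Borel function of $(X_{-\infty}^0,Y_{-\infty}^{-1})$. For almost every $\gamma$, Theorem 1 shows that $\mathbf E_\gamma\{|\hat m_n-Y_0|^2\}$ converges to the least mean squared error attainable under $\mathbf P_\gamma$ by such a function. This limit is at most $\mathbf E_\gamma\{|M-Y_0|^2\}$.

Inequality (9) below with $\theta=(1,1,1,1)$ gives $\mathbf E_\gamma\{|\hat m_n-Y_0|^2\}\le C+4\mathbf E_\gamma\{Y_0^2\}$, where $C$ depends neither on $n$ nor on $\gamma$. By dominated convergence, $\lim_n\mathbf E\{|\hat m_n-Y_0|^2\}\le\mathbf E\{|M-Y_0|^2\}$. Identity (12) below yields the assertion. □

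## 4 Proof of Theorem 1

We use three classical theorems. For the first two see Kallenberg (2002), Chapters 10 and 7, and for the third see Mattila (1995), Theorem 2.12 and Corollary 2.14.

* **Birkhoff.** Time averages, forward or backward, of an integrable function of a stationary and ergodic sequence converge almost surely to its expectation.
* **Lévy.** If $\xi$ is square integrable and the $\sigma$-algebras $\mathcal G_s$ increase and generate $\mathcal G$, then $\mathbf E\{\xi\mid\mathcal G_s\}\to\mathbf E\{\xi\mid\mathcal G\}$ almost surely and in $L_2$.
* **Lebesgue–Besicovitch.** Let $\mu$ be a probability measure on $\mathbb R^D$, let $\varphi$ be bounded and measurable, and let $S_{v,\rho}$ be the closed Euclidean ball with centre $v$ and radius $\rho$. For $\mu$-almost every $v$ we have $\mu(S_{v,\rho})>0$ for all $\rho>0$, and, as $\rho\to0$, the $\mu$-average of $\varphi$ over $S_{v,\rho}$ tends to $\varphi(v)$ and $\rho^D/\mu(S_{v,\rho})$ has a finite limit.

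All truncations are handled by the following inequalities. For $|p|\le b\le b'$ and $y\in\mathbb R$,

$$|p-T_b(y)|^2\le|p-T_{b'}(y)|^2\le|p-y|^2\le|p-T_b(y)|^2+2(y^2-b^2)_+ .\tag{5}$$

Indeed, there is nothing to prove if $|y|\le b$, and by symmetry we may assume $y>b$. Then $p\le T_b(y)\le T_{b'}(y)\le y$, and $(y-p)^2-(b-p)^2=(y-b)(y+b-2p)\le2(y^2-b^2)$. We put

$$\tau(b)=2\,\mathbf E\{(Y_0^2-b^2)_+\},$$

so that $\tau(b)\to0$ as $b\to\infty$.

The first lemma uses the potential argument of Kivinen and Warmuth (1999); see also Cesa-Bianchi and Lugosi (2006), Section 3.3. Growing temperatures were treated by Györfi and Ottucsák (2007) and, together with a growing truncation of the experts, by Gerchinovitz (2013). The additional point here is that, by (5), truncating all past responses anew in each round costs nothing.

**Lemma 1.** *Let $0<b_1\le b_2\le\dots$ and $c_n=8b_n^2$. Let $y_i\in\mathbb R$ and $p_{i,\theta}\in[-b_i,b_i]$. Set*

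$$w_{n,\theta}=q_\theta\exp\Big(-\frac1{c_n}\sum_{i=1}^{n-1}|p_{i,\theta}-T_{b_n}(y_i)|^2\Big),\qquad v_{n,\theta}=\frac{w_{n,\theta}}{\sum_{\theta'}w_{n,\theta'}},\qquad\bar p_n=\sum_\theta v_{n,\theta}\,p_{n,\theta}.$$

*Then for all $n$ and $\theta$*

$$\sum_{i=1}^n|\bar p_i-T_{b_i}(y_i)|^2\le\sum_{i=1}^n|p_{i,\theta}-y_i|^2+c_{n+1}\ln\frac1{q_\theta}.$$

**Proof.** Put $W_n=(\sum_\theta w_{n,\theta})^{c_n}$ and $\ell_\theta=\sum_{i=1}^n|p_{i,\theta}-T_{b_n}(y_i)|^2$. Then

$$\begin{aligned}W_{n+1}&\le\Big(\sum_\theta q_\theta e^{-\ell_\theta/c_{n+1}}\Big)^{c_{n+1}}\le\Big(\sum_\theta q_\theta e^{-\ell_\theta/c_n}\Big)^{c_n}\\&=W_n\Big(\sum_\theta v_{n,\theta}\,e^{-|p_{n,\theta}-T_{b_n}(y_n)|^2/c_n}\Big)^{c_n}\le W_n\,e^{-|\bar p_n-T_{b_n}(y_n)|^2}.\end{aligned}$$

The first inequality follows from (5). The second is Jensen's inequality for the concave function $x\mapsto x^{c_n/c_{n+1}}$. The third is Jensen's inequality for $x\mapsto e^{-x^2/c_n}$, which is concave for $x^2\le c_n/2=(2b_n)^2$. Since $W_1=1$, iteration and another use of (5) give

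$$\exp\Big(-\sum_{i=1}^n|\bar p_i-T_{b_i}(y_i)|^2\Big)\ge W_{n+1}\ge w_{n+1,\theta}^{\,c_{n+1}}\ge q_\theta^{\,c_{n+1}}\exp\Big(-\sum_{i=1}^n|p_{i,\theta}-y_i|^2\Big).$$

Taking logarithms proves the lemma. □

The second lemma applies the three classical theorems in turn, as is customary for kernel experts (cf. Biau et al. (2010)). Its middle part, (7), is the bounded case of a lemma of Greblicki, Krzyżak and Pawlak (1984). We include the known level set proof so that the argument is self-contained.

**Lemma 2.** *Fix $j$ and a bounded measurable function $g$. Under the assumptions of Theorem 1, almost surely*

$$\lim_{s\to\infty}\ \lim_{r\to\infty}\ \lim_{n\to\infty}A_{n,r,s}(g)=\mathbf E\{g(U_0,Y_0)\mid Z_{-\infty}^{-j}\}.$$

**Proof.** Fix $s$. Let $\mu$ be the law of $V_0$, and choose $\varphi$ with $\|\varphi\|_\infty\le\|g\|_\infty$ and $\varphi(V_0)=\mathbf E\{g(U_0,Y_0)\mid V_0\}$. Write $K_{v,h}(z)=K((z-v)/h)$, and choose $a>0$ with $H(a^D)>0$. Call $v$ regular if the conclusions of the Lebesgue–Besicovitch theorem hold at $v$. Then $V_0$ is almost surely regular, and for regular $v$

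$$\int K_{v,h}\,d\mu\ge H(a^D)\,\mu(S_{v,ah})>0.\tag{6}$$

*The limit in $n$.* Let $h=h_r$. By Birkhoff's theorem, almost surely

$$\frac1{|I_n|}\sum_{i\in I_n}g(U_i,Y_i)\,K_{v,h}(V_i)\to\int\varphi\,K_{v,h}\,d\mu\qquad\text{for all }v\in\mathbb Q^D .$$

The kernel is continuous and vanishes at infinity, so it is uniformly continuous. Both sides therefore have a modulus of continuity in $v$ that does not depend on $n$. Hence the convergence holds for all $v\in\mathbb R^D$ at once, and in particular for $v=V_0$. The same is true with $1$ in place of $g$. By (6), almost surely

$$\lim_{n\to\infty}A_{n,r,s}(g)=\varphi_{h_r}(V_0),\qquad\text{where}\quad\varphi_h(v)=\frac{\int\varphi\,K_{v,h}\,d\mu}{\int K_{v,h}\,d\mu}.$$

*The limit in $r$.* We show that for regular $v$

$$\varphi_h(v)\to\varphi(v)\quad(h\to0).\tag{7}$$

Given $\varepsilon>0$, choose $\delta>0$ such that $|\int_S(\varphi-\varphi(v))\,d\mu|\le\varepsilon\mu(S)$ for all closed balls $S$ about $v$ of radius at most $\delta$. For $\lambda>\eta:=H(\delta^D/h^D)$ the level set $\{K_{v,h}\ge\lambda\}$ is such a ball or is empty. By Fubini's theorem,

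$$\Big|\int(\varphi-\varphi(v))K_{v,h}\,d\mu\Big|\le\int_0^\infty\Big|\int_{\{K_{v,h}\ge\lambda\}}(\varphi-\varphi(v))\,d\mu\Big|\,d\lambda\le2\|g\|_\infty\,\eta+\varepsilon\int K_{v,h}\,d\mu .$$

As $h\to0$ we have $\eta=o(h^D)$, whereas by (6) and regularity $\int K_{v,h}\,d\mu$ is at least a positive constant times $h^D$. Thus $\limsup_{h\to0}|\varphi_h(v)-\varphi(v)|\le\varepsilon$, which proves (7).

*The limit in $s$.* The two inner limits have produced $\varphi(V_0)=\mathbf E\{g(U_0,Y_0)\mid Z_{-j-s}^{-j}\}$, and Lévy's theorem finishes the proof. □

**Proof of Theorem 1.** We proceed in three steps.

*The first step* compares the estimate with a single expert. We show that for every $\theta=(j,k,r,s)$

$$\limsup_{n\to\infty}\mathbf E\{|\hat m_n-Y_0|^2\}\le\limsup_{n\to\infty}\mathbf E\{|\hat f_{n,\theta}(U_0)-Y_0|^2\}.\tag{8}$$

Apply Lemma 1 with $b_i=i^t$, $y_i=Y_i$ and $p_{i,\theta}=m_{i,\theta}(X_i,\mathcal D_0^{i-1})$. Its weights are then those of Section 2, shifted in time, so $\bar p_i=\bar m_i(X_i,\mathcal D_0^{i-1})$. Convexity and stationarity give the first inequality below. The second follows from (5), Lemma 1 and stationarity:

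$$\begin{aligned}\mathbf E\{|\hat m_n-Y_0|^2\}&\le\frac1n\sum_{i=1}^n\mathbf E\{|\bar p_i-Y_i|^2\}\\&\le\frac1n\sum_{i=1}^n\Big(\mathbf E\{|m_{i,\theta}(X_0,\mathcal D_{-i}^{-1})-Y_0|^2\}+\tau(i^t)\Big)+\frac{c_{n+1}}n\ln\frac1{q_\theta}.\end{aligned}\tag{9}$$

Here $\tau(i^t)\to0$, and $c_{n+1}/n\to0$ because $t<\frac12$. By (2), $m_{i,\theta}(X_0,\mathcal D_{-i}^{-1})=\hat f_{i,\theta}(U_0)$ for all large $i$. This proves (8).

*The second step* compares the experts with a fixed function. We show that for all $j,k$ and every $f_1\in\mathcal F_{j,k}$

$$\inf_{r,s}\ \limsup_{n\to\infty}\mathbf E\{|\hat f_{n,\theta}(U_0)-Y_0|^2\}\le\mathbf E\{|f_1(U_0)-Y_0|^2\}+\tau(B_k).\tag{10}$$

Let $\varepsilon>0$. By (1) there are $f_2,\dots,f_N\in\mathcal F_{j,k}$ such that every element of $\mathcal F_{j,k}$ is within sup-norm distance $\varepsilon$ of one of $f_1,\dots,f_N$. Put

$$R_l=\mathbf E\{g_{f_l}(U_0,Y_0)\mid Z_{-\infty}^{-j}\},\qquad\Delta=\Delta_{n,r,s}=\max_{l\le N}|A_{n,r,s}(g_{f_l})-R_l| .$$

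Since $\Delta\le4B_k^2$, Lemma 2 and dominated convergence give $\lim_s\lim_r\lim_n\mathbf E\{\Delta_{n,r,s}\}=0$.

Abbreviate $\hat f=\hat f_{n,\theta}$ and $A=A_{n,r,s}$. Let $\nu$ be the first index with $\|\hat f-f_\nu\|_\infty\le\varepsilon$. It is a measurable function of $Z_{-n}^{-j}$. (By (1), $\mathcal F_{j,k}$ is separable, so its sup-norm distances can be computed on one fixed countable set of arguments.) By (2), $\|g_{\hat f}-g_{f_\nu}\|_\infty\le\delta:=4B_k\varepsilon$. As $\hat f$ minimizes $A(g_f)$,

$$R_\nu-\Delta\le A(g_{f_\nu})\le A(g_{\hat f})+\delta\le A(g_{f_1})+\delta\le R_1+\Delta+\delta.\tag{11}$$

Because $\nu$ is determined by $Z_{-\infty}^{-j}$, we have $\mathbf E\{g_{f_\nu}(U_0,Y_0)\}=\mathbf E\{R_\nu\}$. Consequently

$$\mathbf E\{g_{\hat f}(U_0,Y_0)\}\le\mathbf E\{R_\nu\}+\delta\le\mathbf E\{g_{f_1}(U_0,Y_0)\}+2\delta+2\mathbf E\{\Delta\},$$

and (5) turns this into

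$$\mathbf E\{|\hat f(U_0)-Y_0|^2\}\le\mathbf E\{|f_1(U_0)-Y_0|^2\}+\tau(B_k)+2\delta+2\mathbf E\{\Delta\}.$$

Letting $n$, $r$, $s$ tend to infinity in this order, and then $\varepsilon\to0$, we obtain (10).

*The third step* chooses $j$ and $k$. Every square integrable function $\xi$ of $(X_{-\infty}^0,Y_{-\infty}^{-1})$ satisfies

$$\mathbf E\{|\xi-Y_0|^2\}=\mathbf E\{|\xi-M|^2\}+\mathbf E\{|M-Y_0|^2\}.\tag{12}$$

Combining (8) and (10), and applying (12) to $\xi=\hat m_n$ and to $\xi=f(U_0)$, we get for all $j$ and $k$

$$\limsup_{n\to\infty}\mathbf E\{|\hat m_n-M|^2\}\le\inf_{f\in\mathcal F_{j,k}}\mathbf E\{|f(U_0)-M|^2\}+\tau(B_k).$$

Take the limit inferior as $k\to\infty$, using (3), and (4) for the law of $U_0$ and the function $u\mapsto\mathbf E\{Y_0\mid U_0=u\}$. This yields, for every $j$,

$$\limsup_{n\to\infty}\mathbf E\{|\hat m_n-M|^2\}\le\mathbf E\Big\{\big|\mathbf E\{Y_0\mid X_{-j+1}^0,Y_{-j+1}^{-1}\}-M\big|^2\Big\}.$$

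By Lévy's theorem the right-hand side tends to zero as $j\to\infty$. □
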